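\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
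\DeclareMathOperator{\inte}{int}

\title{One Model Download Is Enough:\\ The Downlink Cost of Convex Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bidirectional quantization shortens the messages that a federated server sends to its clients, but it does not tell us how many bits the server must send over a whole training run.
For general convex losses with $d$ parameters and high accuracy, cutting-plane methods send about $d^2$ bits to each client.
We show that $d\log(1/\eps)$ bits per client, up to logarithmic factors, are enough to reach accuracy $\eps$.
This is the cost of downloading the trained model once.
The result holds for arbitrary convex Lipschitz losses, with no assumption on smoothness or heterogeneity, and it uses a polynomial number of uplink bits.
We prove a matching lower bound, which holds even if the uplink is exponentially long and only the server has to learn the model.
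Our algorithm, SHIP, is a homogeneous interior-point method whose steps reach the clients as a few sign bits.
\end{abstract}

\section{Introduction}

In Federated Learning (FL), $N$ clients train a model with $d$ parameters by exchanging messages with a server, and their data never leaves them~\cite{mcmahan}.
Traffic is costly in both directions.
Ortega and Jafarkhani~\cite{qafel} reduce it for the buffered method FedBuff~\cite{fedbuff} with their algorithm QAFeL, in which the server moves a shared hidden state by quantized steps.
Their analysis and experiments both show an asymmetry: coarse quantization hurts less at the server than at the clients.

How far does this asymmetry go?
A convergence rate for one algorithm cannot answer this, since shorter messages are paid for with more of them.
The quantity to understand is the total number of downlink bits, minimized over all protocols.

For convex losses, the bit complexity of distributed optimization has been studied since the work of Tsitsiklis and Luo~\cite{tl}.
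Cutting-plane methods send $\tilde O(d^2)$ bits to each client.
First-order methods send a number of bits that grows polynomially with $1/\eps$ or with the condition number.
On the other hand, the trained model can be written down in about $d\log(1/\eps)$ bits.
A larger uplink does not obviously close this gap, because a convex function can take exponentially many bits to describe and a client must be told which part of it matters.
We show that, with a polynomial uplink, the smaller number is the right one.
Appendix~\ref{app:related} discusses earlier work and the sources of our tools.

\paragraph{Contributions.} In this paper, we
\begin{itemize}[topsep=2pt,noitemsep]
\item Give a protocol for arbitrary convex Lipschitz losses whose \emph{entire downlink} is $\tilde O(d)$ bits per client, on average over the clients. We call it the Signed Homogeneous Interior-Point method (SHIP).
\item Prove that this is \emph{optimal} at high accuracy, up to a factor $O(\log^2(Nd\log(1/\eps)))$, among all randomized protocols with subexponential uplink.
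\item Show that this compression \emph{costs only logarithmic factors in rounds}. SHIP takes $\tilde O(\sqrt{Nd})$ rounds, like unquantized path following, although in each round the server sends only about $\sqrt{Nd}$ bits to all clients together.
\end{itemize}

\section{System description}
\label{sec:system}

The server has a point-to-point link to each client, and all parties share randomness.
A client sends one message at the start and one reply to each message it receives.
Messages are nonempty bit strings.
Clients have no clock, so timing carries no information.
Local computation is free and exact.
The \emph{downlink cost} is the total length of the server's messages, summed over all links.

We write $\B$ for the closed unit ball of $\R^d$ and $\norm{v}_A=\sqrt{v^\top Av}$.
Unmarked norms are Euclidean norms for vectors and operator norms for matrices.
We set $D=d+2$ and $\nu=ND$.
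The notation $\tilde O$ hides factors polylogarithmic in $Nd/\eps$.

\paragraph{Hidden states and reports.}
Client $n$ has a convex loss $F_n$.
From it, the client forms
\begin{equation}
G_n(x)=F_n(x)-F_n(0)+\tfrac{\eps}{2}\norm{x}^2,\qquad
\calK_n=\{\tau(1,x,h):\ \tau\ge0,\ x\in\B,\ G_n(x)\le h\le 2\}.
\end{equation}
The set $\calK_n\subset\R^D$ is a convex cone, with dual cone $\calK_n^*=\{s:\ip{s}{y}\ge0\text{ for all }y\in\calK_n\}$.
For $s\in\inte\calK_n^*$, let $y_n(s)$ and $\Sigma_n(s)$ be the mean and covariance of the density on $\calK_n$ proportional to $e^{-\ip{s}{y}}$.

As in QAFeL, the server and the client keep identical copies of a hidden state.
Here the hidden state is a dual vector $s_n\in\inte\calK_n^*$, and each client has its own.
Whenever $s_n$ changes, the client uploads a \emph{report} $(\hat y_n,A_n)$, which is a rounded copy of $(y_n(s_n),\Sigma_n(s_n))$.
Writing $\hat y_n=\hat\tau_n(1,\hat x_n,\hat h_n)$ gives the client's current model $\hat x_n$.

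\paragraph{Downlink messages.}
The server moves the hidden states with the following quantizer.

\begin{definition}[Sign quantizer]
\label{def:quantizer}
Fix $c>0$. For $u\in\R^D$ and an integer $m\ge0$, let
\begin{equation}
Q_m(u)=c\sqrt{\pi/2}\,\sum_{k=1}^m\sign(\ip{g_k}{u})\,g_k,
\end{equation}
where $g_1,\dots,g_m$ are the next unused vectors in a stream of independent $\mathcal N(0,I)$ vectors shared with the receiver.
Only the $m$ signs are transmitted.
\end{definition}

For $u\ne0$ we have $\E Q_m(u)=cm\,u/\norm{u}$.
The quantizer is therefore unbiased if $m$ is drawn with mean $\norm{u}/c$.
We will always have $m\le2\sqrt D$, so in high dimension the quantization error is much longer than the vector being sent.

\paragraph{A round.}
The server computes a Newton step $\Delta_n$ for each hidden state and draws a message length $m_n$ with mean $\norm{\Delta_n}_{A_n}/c$.
If $m_n\ge1$, it sends the signs, and both ends update
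\begin{equation}
s_n\leftarrow s_n+\hat\Delta_n,\qquad \hat\Delta_n=A_n^{-1/2}Q_{m_n}(A_n^{1/2}\Delta_n).
\end{equation}
The server also stores $p_n=\hat y_n-A_n\hat\Delta_n$, its linear prediction of the client's next mean.
It buffers the new reports until all contacted clients have replied, and then starts the next round.
A client that is not contacted does nothing, and its last report remains valid.
Appendix~\ref{app:code} defines the Newton step and gives the pseudocode.

\section{Formulation and convergence analysis}
\label{sec:formulation}

We consider the problem
\begin{equation}
\label{eq:problem}
f^*=\min_{x\in\B}f(x),\qquad f(x)=\frac1N\sum_{n=1}^NF_n(x),
\end{equation}
and call $x\in\B$ an \emph{$\eps$-solution} if $f(x)\le f^*+\eps$.
Throughout, $0<\eps\le1/2$.
We make a single assumption.

\begin{assumption}[Convex Lipschitz losses]
\label{ass:convex}
Every $F_n:\R^d\to\R$ is convex and $1$-Lipschitz.
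\end{assumption}

Other Lipschitz constants and radii are handled by rescaling $\eps$, so they only enter our bounds through logarithms.
The losses may be nonsmooth and unrelated to each other.

\begin{proposition}[Complexity order]
\label{prop:order}
Under Assumption~\ref{ass:convex}, with probability at least $0.99$, SHIP leaves the server and every client holding an $\eps$-solution.
Its downlink cost is
\begin{equation}
O\!\left(Nd\,\log\frac{Nd}{\eps}\cdot\log^2\!\Big(2Nd\log\frac2\eps\Big)\right).
\end{equation}
It uses $\tilde O(\sqrt{Nd})$ rounds and $N\cdot\tilde O\big(d^2\min\{d,\sqrt{Nd}\}\big)$ uplink bits in total.
\end{proposition}

If the clients must learn the model, they clearly have to download about $d\log(1/\eps)$ bits each.
The next result shows that this cost remains when only the server needs the answer.

\begin{theorem}[Downlink lower bound]
\label{thm:lower}
Let $N,d\ge2$ and $\eps\le1/(40N)$.
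Consider a randomized protocol in which, for all losses satisfying Assumption~\ref{ass:convex}, the server outputs an $\eps$-solution with probability at least $0.9$.
If the downlink cost is at most $B$ and each client uploads at most $U$ bits, then
\begin{equation}
B\ \ge\ \frac{N-1}{20}\left(\frac{d-1}{2}\log_2\frac{1}{10N\eps}-\log_2(U+1)-2\right).
\end{equation}
\end{theorem}

The proofs are in Appendices~\ref{app:proof} and~\ref{app:lower}.
Suppose that $d$ is large, $\eps\le(Nd)^{-2}$, and $U\le(1/\eps)^{d/8}$.
Then the lower bound is $\Omega(Nd\log(1/\eps))$, and SHIP matches it up to the factor $\log^2(Nd\log(1/\eps))$.

Two facts explain why such a coarse quantizer works.
First, progress is measured by a potential that is \emph{linear} in the server's variables.
Unbiased noise does not change its expectation, so the hidden states do not have to track an unquantized run.
Second, the map $s\mapsto y_n(s)$ is nearly linear over a much longer range in a random direction than in a worst-case direction.
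In the local norm, the range is about $d^{1/4}$ instead of $1$.
Quantizing a unit vector to $\sqrt d$ signs produces a random error of just this length.

\section{Comparison of communication costs}

Table~\ref{tab:compare} compares SHIP with the two standard ways of solving~\eqref{eq:problem} with a logarithmic dependence on $1/\eps$.
The second row is short-step path following with one barrier per client, where the server sends every iterate to every client and receives gradients and Hessians.
All entries are worst-case bounds; we report no experiments.

\begin{table}[htbp]
\centering
\caption{Costs up to polylogarithmic factors. Bits are averaged over the clients.}
\label{tab:compare}
\medskip
\begin{tabular}{@{}lccc@{}}
\toprule
Method & Downlink bits & Uplink bits & Rounds\\
\midrule
Cutting planes~\cite{tl} & $d^2$ & $d^2$ & $d$\\
Path following~\cite{nn} & $d\sqrt{Nd}$ & $d^2\sqrt{Nd}$ & $\sqrt{Nd}$\\
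SHIP (Proposition~\ref{prop:order}) & $d$ & $d^2\min\{d,\sqrt{Nd}\}$ & $\sqrt{Nd}$\\
\midrule
Lower bound (Theorem~\ref{thm:lower}) & $d$ & & \\
\bottomrule
\end{tabular}
\end{table}

Relative to path following, SHIP divides the downlink by $\sqrt{Nd}$ and is no worse in the other columns.
Relative to cutting planes, it divides the downlink by $d$, but it uploads more, and it takes more rounds when $N>d$.

\section{Conclusion}

With a polynomial uplink, training a convex model to high accuracy requires essentially the same downlink as distributing the result.
In this sense, the server's messages can be quantized until almost nothing is left to save.
Three questions remain open.
We do not know whether the optimal downlink can be combined with $\tilde O(d^2)$ uplink bits per client, whether it can be combined with a number of rounds independent of $N$, or whether it can be guaranteed for every client rather than on average.

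\newpage
\part*{Appendix}
\appendix

\section{Related work}
\label{app:related}

Downlink compression for first-order methods is studied in \cite{mcm,ef21p,twodir,qafel,bicolor,bt}, often through a shared estimate of the model.
The resulting costs are polynomial in $1/\eps$ or in the condition number.
FedNL~\cite{fednl} uploads compressed Hessians and obtains condition-free rates near the optimum of a smooth, strongly convex objective.
For nonconvex objectives, \cite{marinap,tyurin} prove limits on downlink compression by random sparsification.
These do not conflict with our results, which use convexity.

Tsitsiklis and Luo~\cite{tl} consider two parties and count bits in both directions.
They prove a lower bound of $\Omega(d\log(1/\eps))$ and an upper bound of $\tilde O(d^2)$ for general convex functions.
Korhonen and Alistarh~\cite{ka} prove a lower bound of this type for $N$ parties, again on the total traffic.
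The works \cite{vww,ghadiri} give protocols and lower bounds for regression, linear programming and sums of convex functions.
Among them is an interior-point protocol for linear programs with about $d^{3/2}$ words per client~\cite{ghadiri}.
Basu, Kerger and Molinaro~\cite{bkm} show that about $d^2$ bits must be read from a binary first-order oracle, which corresponds to the uplink.
We know of no earlier protocol for general convex losses with near-linear downlink and polynomial uplink.

Our construction uses several known ideas.
The homogeneous self-dual formulation is due to Ye, Todd and Mizuno~\cite{ytm}, and the barrier is studied by G\"uler~\cite{guler} and by Bubeck and Eldan~\cite{be}.
The quantizer is the linear estimator of one-bit compressed sensing~\cite{pv}.
Bounding derivatives of a tilted covariance through isoperimetry goes back to Eldan~\cite{eldan}, and was applied to barriers by Laddha, Lee and Vempala~\cite{llv}.
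Our lower bound reduces to a membership problem with asymmetric communication, in the sense of~\cite{mnsw}.

The closest algorithms are the randomized interior-point methods of Cohen, Lee and Song~\cite{cls} and of Lee, Song and Zhang~\cite{lsz}.
To save running time, they sample or sketch each step down to about the square root of the dimension.
Their barriers split into blocks of constant dimension, so the noise is small in every block.
In our setting a block is an arbitrary cone of dimension $d+2$, and the noise of a single step can be far larger than the region controlled by self-concordance.
Lemma~\ref{lem:gaussian} and the linear potential are what allow us to work in this regime.

\section{Additional remarks}

\subsection{Delays and buffering}
SHIP waits for the clients it has contacted, so it is not fully asynchronous.
The order and timing of their replies affect neither the iterates nor the number of bits.
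If every round trip takes at most $\tau_{\max}$ time units, training takes $\tilde O(\tau_{\max}\sqrt{Nd})$ time units.
The buffer never holds more than $\sqrt\nu+1$ new reports in a round.

\subsection{Two parties}
Take $N=2$ and let one client act as the server.
Then two parties can minimize the sum of their convex functions in $\tilde O(\sqrt d)$ rounds, with one of them sending only $\tilde O(d)$ bits.
The other sends $\tilde O(d^{5/2})$ bits, and either party can be chosen as the quiet one.

\subsection{Computation}
A report requires the mean and covariance of a log-concave density to inverse-polynomial accuracy in the local norm.
This is a standard sampling task~\cite{lv}, but it is far more expensive than a gradient step.
Our results concern communication, and we do not analyze running time.

\section{Full pseudocode for SHIP}
\label{app:code}

\paragraph{Parameters.}
Let $\delta\in(0,1/2]$ be the failure probability and $C_0$ a sufficiently large absolute constant. Set
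\begin{equation}
\label{eq:params}
\begin{gathered}
\ell=C_0\log\frac{\nu\log(2/\eps)}{\delta},\qquad
\rho=\ell^{-2},\qquad
c=\frac{\rho}{\sqrt D},\qquad
\zeta=\frac{c}{\ell\sqrt D},\\
\lambda=\frac{\rho}{20\sqrt\nu},\qquad
T=\Big\lceil\frac2\lambda\log\frac{420\,\nu}{\eps^{3/2}\delta}\Big\rceil .
\end{gathered}
\end{equation}
A report $(\hat y_n,A_n)$, with $A_n$ symmetric positive definite, is \emph{accurate} if
\begin{equation}
\label{eq:accurate}
\norm{\hat y_n-y_n(s_n)}_{A_n^{-1}}\le\zeta,\qquad
\norm{A_n^{-1/2}\Sigma_n(s_n)A_n^{-1/2}-I}\le\zeta .
\end{equation}
Lemma~\ref{lem:reports} explains how accurate reports are encoded.

\paragraph{The Newton step.}
A vector without a client index is the concatenation of its $N$ blocks, and $A$ is the block-diagonal matrix of the $A_n$.
Let $\calL\subset\R^\nu\times\R^\nu$ be the subspace of pairs $(a,b)$ of the form
\begin{equation}
\label{eq:L}
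a_n=(\tau,w,\eta_n),\quad b_n=(\alpha_n,\beta_n,\tau),\qquad
\sum_n\beta_n=0,\quad \sum_n(\alpha_n+\eta_n)=0,
\end{equation}
where $w,\beta_n\in\R^d$ and the other entries are scalars.
This subspace does not depend on the losses.
By Lemma~\ref{lem:L}, every $z\in\R^\nu$ can be written uniquely as $z=a+Ab$ with $(a,b)\in\calL$.
We write $b=\calT_A(z)$.

Let $r_n=\hat y_n-p_n$ be the prediction error, and let $\calF=\{n:\norm{r_n}_{A_n^{-1}}>c/2\}$ be the set of \emph{flagged} clients.
The Newton step is the solution $\Delta$ of
\begin{equation}
\label{eq:newton}
\Delta=\calT_A\big(qr+\lambda(p+As)\big)-\lambda s,\qquad
q_n=\begin{cases}1,&n\in\calF,\\ \min\{1,\norm{\Delta_n}_{A_n}/c\},&n\notin\calF,\end{cases}
\end{equation}
where $qr$ has blocks $q_nr_n$.
Lemma~\ref{lem:step} shows that the solution exists and is unique.

\begin{algorithm}[htbp]
\caption{SHIP-server}
\begin{algorithmic}[1]
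\STATE for all $n$: set $s_n\leftarrow(1,0,0)$, receive $(\hat y_n,A_n)$, and set $p_n\leftarrow\hat y_n$
\FOR{$T$ rounds}
\STATE compute $r$, $\calF$, and the solution $\Delta$ of \eqref{eq:newton}
\STATE $S_n\leftarrow\sum_{j\le n}\norm{\Delta_j}_{A_j}/c$ for $n=0,\dots,N$
\STATE draw $\omega$ uniformly from $[0,1)$ and set $m_n\leftarrow\lfloor S_n+\omega\rfloor-\lfloor S_{n-1}+\omega\rfloor$
\FORALL{$n$ with $m_n\ge1$ or $n\in\calF$}
\STATE $\hat\Delta_n\leftarrow A_n^{-1/2}Q_{m_n}(A_n^{1/2}\Delta_n)$ \hfill\COMMENT{zero if $m_n=0$}
\STATE $s_n\leftarrow s_n+\hat\Delta_n$, \quad $p_n\leftarrow\hat y_n-A_n\hat\Delta_n$
\STATE if $m_n\ge1$, send the $m_n$ signs to client $n$
\ENDFOR
\STATE collect the replies and replace the corresponding reports
\STATE halt if a client failed, or if the new state violates (R2) in Definition~\ref{def:regular}
\ENDFOR
\STATE output $\hat x_1$
\end{algorithmic}
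\end{algorithm}

\begin{algorithm}[htbp]
\caption{SHIP-client $n$}
\begin{algorithmic}[1]
\STATE set $s_n\leftarrow(1,0,0)$ and upload an accurate report $(\hat y_n,A_n)$
\LOOP
\STATE wait for a string of signs, decode $\hat\Delta_n$, and set $s_n\leftarrow s_n+\hat\Delta_n$
\IF{$s_n\in\inte\calK_n^*$ and $\frac12A_n\preceq\Sigma_n(s_n)\preceq2A_n$}
\STATE upload a new accurate report $(\hat y_n,A_n)$ \hfill\COMMENT{the local model is $\hat x_n$}
\ELSE
\STATE report failure
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis and proof}
\label{app:proof}

We first state the main theorem and sketch its proof.
The detailed proof follows, and then the lemmas it uses.
The letter $C$ denotes absolute constants that do not depend on $C_0$.
Since $\ell\ge C_0$, we may assume that $\ell$ exceeds any such constant.

\begin{theorem}[Convergence of SHIP]
\label{thm:main}
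Under Assumption~\ref{ass:convex} and with the parameters~\eqref{eq:params}, with probability at least $1-\delta$, SHIP completes $T$ rounds and every $\hat x_n$ is an $\eps$-solution.
In every execution, the server sends at most $\sqrt\nu+1$ bits per round, and every report has $O(D^2\ell)$ bits.
\end{theorem}

\paragraph{Proof sketch.}
An optimal primal--dual pair $(y^*,s^*)$ lies in $\calL$.
We follow the potential
\begin{equation}
\label{eq:potential}
\Psi=\ip{p}{s^*}+\ip{s}{y^*}.
\end{equation}
In expectation, a round multiplies $(p,s)$ by $1-\lambda$ and adds an element of $\calL$.
The linear function~\eqref{eq:potential} vanishes on $\calL$, so $\Psi$ contracts in expectation.
While the predictions $p_n$ are good, $\Psi$ is positive and bounds the distance from every local model to the optimum.
It remains to show that the predictions stay good.
A message of $m$ bits moves a hidden state by $cm$ in expectation, and we prove that it causes a prediction error of at most $cm/16$.
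Each step therefore creates much less error than the next one can remove.

\paragraph{Complexity analysis.}
We have $T=O(\ell^2\sqrt\nu\log(\nu/(\eps\delta)))$.
The downlink cost is at most $T(\sqrt\nu+1)=O(\ell^2\nu\log(\nu/(\eps\delta)))$.
Apart from the $N$ initial reports, there are at most $\min\{N,\sqrt\nu+1\}$ reports per round.
Taking $\delta=0.01$ gives Proposition~\ref{prop:order}.

\subsection{Detailed proof of the main theorem}

We abbreviate $y_n=y_n(s_n)$ and $\Sigma_n=\Sigma_n(s_n)$.
A superscript $+$ marks values after a round.

\begin{definition}[Regular state]
\label{def:regular}
The state at the start of a round is \emph{regular} if
\begin{enumerate}[label=(R\arabic*),topsep=2pt,noitemsep]
\item no client has failed, every $s_n$ lies in $\inte\calK_n^*$, and every report is accurate;
\item $\sum_{n\in\calF}\norm{r_n}_{A_n^{-1}}^2\le(\rho/8)^2$.
\end{enumerate}
\end{definition}

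The initial state is regular because $r=0$, and the algorithm halts as soon as regularity is lost.
The two bit bounds in the theorem therefore follow from Lemmas~\ref{lem:step} and~\ref{lem:reports}.
In a regular state, every client satisfies $\norm{r_n}_{A_n^{-1}}\le\rho$, whether or not it is flagged.

\paragraph{The optimal pair.}
Let $x^*$ minimize $\sum_nG_n$ over $\B$. Then $f(x^*)\le f^*+\eps/2$.
There are subgradients $\gamma_n\in\partial G_n(x^*)$ with $\ip{\sum_n\gamma_n}{x-x^*}\ge0$ for all $x\in\B$.
Put $g_n^*=\gamma_n-\frac1N\sum_j\gamma_j$, so that $\sum_ng_n^*=0$ and $\norm{g_n^*}\le3$.
Define
\[
y_n^*=\big(1,\ x^*,\ G_n(x^*)\big)\in\calK_n,\qquad
s_n^*=\big(\ip{g_n^*}{x^*}-G_n(x^*),\ -g_n^*,\ 1\big).
\]
Then $(y^*,s^*)\in\calL$.
For $\tau(1,x,h)\in\calK_n$, strong convexity of $G_n$ and the inequality $\ip{\gamma_n-g_n^*}{x-x^*}\ge0$ give
\begin{equation}
\label{eq:growth}
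\ip{s_n^*}{\tau(1,x,h)}
=\tau\big(h-G_n(x^*)-\ip{g_n^*}{x-x^*}\big)
\ge\frac{\tau\eps}{2}\norm{x-x^*}^2 .
\end{equation}
In particular, $s_n^*\in\calK_n^*$.

\paragraph{A small potential gives good models.}
Consider a regular state, and let $z$ be either $p_n$ or $\hat y_n$.
By~\eqref{eq:accurate}, $\norm{z-y_n}_{\Sigma_n^{-1}}\le2(\rho+\zeta)\le1/2$.
Lemma~\ref{lem:cone}(b) then gives
\begin{equation}
\label{eq:sandwich}
\tfrac12\ip{y_n}{s'}\le\ip{z}{s'}\le\tfrac32\ip{y_n}{s'}\qquad\text{for all }s'\in\calK_n^*.
\end{equation}
Hence $z\in\calK_n$. It follows that $\hat x_n\in\B$, and that
\begin{equation}
\label{eq:psi-lower}
\Psi\ge\sum_n\Big(\tfrac12\ip{y_n}{s_n^*}+\ip{s_n}{y_n^*}\Big),
\end{equation}
where every term is nonnegative.
Let $e=(1,0,0)\in\calK_n^*$.
By Lemma~\ref{lem:cone}(b,c) and~\eqref{eq:sandwich},
\[
1=\ip{e}{y_n^*}\le\norm{e}_{\Sigma_n}\norm{y_n^*}_{\Sigma_n^{-1}}\le\ip{y_n}{e}\ip{s_n}{y_n^*}\le2\hat\tau_n\Psi .
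\]
By \eqref{eq:growth}--\eqref{eq:psi-lower}, we also have $\frac{\hat\tau_n\eps}{2}\norm{\hat x_n-x^*}^2\le\ip{\hat y_n}{s_n^*}\le3\Psi$.
Together these give
\begin{equation}
\label{eq:distance}
\norm{\hat x_n-x^*}^2\le12\Psi^2/\eps .
\end{equation}
If $\Psi\le\eps^{3/2}/7$, then $\norm{\hat x_n-x^*}\le\eps/2$, so every $\hat x_n$ is an $\eps$-solution.

\paragraph{The potential contracts.}
Condition on the history up to a regular state.
The integer $m_n$ is the floor or the ceiling of $\norm{\Delta_n}_{A_n}/c$, and has this number as its mean.
Thus $\E\hat\Delta=\Delta$, where $\hat\Delta_n=0$ for clients that are not contacted.
Let $\chi_n$ be the indicator that $m_n\ge1$ or $n\in\calF$, so that $\E\chi_n=q_n$.
The server's update is
\[
s^+=s+\hat\Delta,\qquad p^+=p+\chi r-A\hat\Delta .
\]
These values, and hence $\Psi^+$, are defined even if the round fails.
Taking expectations,
\[
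\E(p^+,s^+)=(1-\lambda)(p,s)+\big(qr-A\Delta+\lambda p,\ \Delta+\lambda s\big).
\]
By~\eqref{eq:newton}, the last pair lies in $\calL$.
Since $(y^*,s^*)\in\calL$, Lemma~\ref{lem:L} gives the exact identity
\begin{equation}
\label{eq:contraction}
\E\Psi^+=(1-\lambda)\Psi .
\end{equation}

If the round fails, $\Psi^+$ may be negative, so we must bound its size.
Lemma~\ref{lem:cone} and~\eqref{eq:psi-lower} give $\norm{s^*}_A+\norm{y^*}_{A^{-1}}\le C\Psi$.
Also, $\norm{r}_{A^{-1}}\le\sqrt N$.
By Lemma~\ref{lem:step} we have $cm_n\le2\rho$, so the triangle inequality gives $\E\norm{\hat\Delta_n}_{A_n}^2\le\frac\pi2(2\rho)^2D\le D$.
Consequently, $\E(\Psi^+)^2\le C\nu\Psi^2$.

Let $\mathcal R$ be the event that the next state is regular.
By Lemma~\ref{lem:step}, $\Pr[\mathcal R^c]\le C\nu e^{-\ell}$.
The Cauchy--Schwarz inequality and~\eqref{eq:contraction} yield, for large $C_0$,
\begin{equation}
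\label{eq:supermartingale}
\E[\Psi^+\mathbf 1_{\mathcal R}]\le\big(1-\lambda+C\nu e^{-\ell/2}\big)\Psi\le(1-\lambda/2)\Psi .
\end{equation}

\paragraph{Conclusion.}
Initially $s_n=e$, so $\ip{s_n}{y_n^*}=1$, and the first coordinate of $y_n$ is $D$ by Lemma~\ref{lem:cone}(a).
Every point of $\calK_n$ has norm at most three times its first coordinate, and $\norm{s_n^*}\le6$.
By~\eqref{eq:sandwich}, the initial potential is at most $N(27D+1)\le30\nu$.

We iterate~\eqref{eq:supermartingale} and apply Markov's inequality.
The probability that all states are regular and the final potential exceeds $\eps^{3/2}/7$ is at most $210\,\nu\,\eps^{-3/2}e^{-\lambda T/2}\le\delta/2$.
The probability that some state is not regular is at most $CT\nu e^{-\ell}\le\delta/2$, again for large $C_0$.
The theorem now follows from~\eqref{eq:distance}. \qed

\subsection{Technical lemmas}

We fix a client and drop its index.
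Since $|G|\le5/4$ on $\B$, the cone $\calK$ is closed and pointed, and has nonempty interior.
The function
\[
\Lambda(s)=\log\int_{\calK}e^{-\ip{s}{y}}\,dy
\]
is smooth on $\inte\calK^*$ and tends to infinity at the boundary.
Up to sign, its derivatives are the cumulants of a log-concave distribution.
In particular, $y(s)=-\nabla\Lambda(s)$ and $\Sigma(s)=\nabla^2\Lambda(s)$.
We use two published results.

\begin{fact}[Self-concordance \cite{be,nn}]
\label{fact:sc}
For all $s\in\inte\calK^*$ and all $h$, we have $|\nabla^3\Lambda(s)[h,h,h]|\le2\norm{h}_{\Sigma(s)}^3$.
Consequently, if $\vartheta=\norm{h}_{\Sigma(s)}<1$, then $s+h\in\inte\calK^*$ and
$(1-\vartheta)^2\Sigma(s)\preceq\Sigma(s+h)\preceq(1-\vartheta)^{-2}\Sigma(s)$.
\end{fact}

The first statement is the bound $\E X^3\le2(\E X^2)^{3/2}$ for centered log-concave random variables~\cite{be}.
The consequence is Theorem~2.1.1 of~\cite{nn}.

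\begin{fact}[Poincar\'e inequality \cite{klartag}]
\label{fact:kls}
If $X$ is a log-concave random vector in $\R^D$, with $D\ge2$, and $\varphi$ is locally Lipschitz, then
$\Var\varphi(X)\le C\log D\cdot\norm{\Cov X}\cdot\E\norm{\nabla\varphi(X)}^2$.
\end{fact}

\begin{lemma}[Local norms on the cones]
\label{lem:cone}
Let $s\in\inte\calK^*$, $y=y(s)$ and $\Sigma=\Sigma(s)$. Then
\begin{enumerate}[label=(\alph*),topsep=2pt,noitemsep]
\item $\ip{s}{y}=\norm{s}_\Sigma^2=\norm{y}_{\Sigma^{-1}}^2=D$;
\item $\norm{s'}_\Sigma\le\ip{y}{s'}$ for all $s'\in\calK^*$;
\item $\norm{y'}_{\Sigma^{-1}}\le\ip{s}{y'}$ for all $y'\in\calK$.
\end{enumerate}
\end{lemma}
\begin{proof}
Differentiating $\Lambda(ts)=\Lambda(s)-D\log t$ gives $\ip{s}{y}=D$ and $\Sigma s=y$, which proves (a).

For (b), the function $\varphi(t)=\Lambda(s+ts')$ is nonincreasing on $[0,\infty)$.
With $\vartheta=\norm{s'}_\Sigma$, self-concordance gives $\varphi''(t)\ge\vartheta^2/(1+t\vartheta)^2$.
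Integrating over $[0,\infty)$ gives $\vartheta\le-\varphi'(0)=\ip{y}{s'}$.

For (c), Fact~\ref{fact:sc} gives $\ip{s-h}{y'}\ge0$ whenever $\norm{h}_\Sigma<1$. Take the supremum over $h$.
\end{proof}

\begin{lemma}[The subspace $\calL$]
\label{lem:L}
Any $(a,b),(a',b')\in\calL$ satisfy $\ip{a}{b'}+\ip{a'}{b}=0$.
For $A\succ0$, the map $\calT_A$ is well defined and linear, and $\norm{\calT_A(z)}_A\le\norm{z}_{A^{-1}}$.
\end{lemma}
\begin{proof}
By~\eqref{eq:L}, $\ip{a}{b}=\tau\sum_n(\alpha_n+\eta_n)+\ip{w}{\sum_n\beta_n}=0$ on $\calL$.
Polarization gives the first claim.
It also follows that $\norm{a+Ab}_{A^{-1}}^2=\norm{a}_{A^{-1}}^2+\norm{b}_A^2$ on $\calL$.
This proves the norm bound and shows that $(a,b)\mapsto a+Ab$ is injective.
The map is onto because $\dim\calL=1+d+(N-1)d+(2N-1)=\nu$.
\end{proof}

\begin{lemma}[Length of a report]
\label{lem:reports}
Accurate reports can be sent with $O(D^2\ell)$ bits.
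\end{lemma}
\begin{proof}
Let $A$ be the matrix in the previous report, which both ends know.
A new report is sent only if $\frac12A\preceq\Sigma\preceq2A$.
In that case $A^{-1/2}\Sigma A^{-1/2}$ has its spectrum in $[1/2,2]$, and $\norm{A^{-1/2}y}\le\sqrt{2D}$.
The client rounds the entries of this matrix and this vector to multiples of $\zeta/(10D)$, and both ends undo the change of coordinates.
This achieves~\eqref{eq:accurate} with $O(\log(D/\zeta))=O(\ell)$ bits per entry.

For the first report, $s=e$ and $\norm{y}\le3D$.
The cone $\calK^*$ contains the ball of radius $1/3$ around $e$, and $\calK$ contains the ball of radius $1/20$ around $(1,0,3/2)$.
Applying Lemma~\ref{lem:cone}(b,c) to the points of these balls gives $C^{-1}I\preceq\Sigma\preceq CD^2I$.
So $O(\ell)$ bits per entry suffice in the standard coordinates.
\end{proof}

The last technical lemma is a continuous-time form of a standard matrix martingale bound~\cite{tropp}.

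\begin{lemma}[Martingale tails]
\label{lem:martingale}
Let $W$ be a standard Brownian motion and $M_v=\sum_j\int_0^vH_j\,dW_j$.
Suppose that the $H_j$ are predictable symmetric $k\times k$ matrices with $\sum_jH_j^2\preceq\sigma^2I$. Then
\[
\Pr\Big[\sup_{v\le t}\norm{M_v}\ge\sigma\sqrt{2t\ell}\Big]\le2ke^{-\ell}.
\]
The same bound holds, with $k=D+1$, if the $H_j$ are vectors in $\R^D$ with $\sum_j\norm{H_j}^2\le\sigma^2$.
\end{lemma}
\begin{proof}
The second derivative of $\tr\exp$ at $M$ in the direction $H$ is at most $\tr(e^MH^2)$.
To see this, diagonalize $M$ and use $(e^a-e^b)/(a-b)\le(e^a+e^b)/2$.
By It\^o's formula, $e^{-\theta^2\sigma^2v/2}\tr e^{\pm\theta M_v}$ is a nonnegative supermartingale that starts at $k$.
Apply the maximal inequality with $\theta=\sqrt{2\ell/t}/\sigma$.
For vectors, replace $H_j$ by $\big(\begin{smallmatrix}0&H_j^\top\\H_j&0\end{smallmatrix}\big)$.
\end{proof}

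\subsection{Quantization lemmas}

We still consider a single client, with current report matrix $A$.
We change coordinates by $s\mapsto A^{1/2}s$ and $y\mapsto A^{-1/2}y$.
This preserves inner products between the two spaces, as well as Fact~\ref{fact:sc}.
In the new coordinates, $A=I$ and $\norm{\Sigma(s)-I}\le\zeta$.
We write $\norm{\cdot}_F$ for the Frobenius norm.

\begin{lemma}[Derivatives of the mean and covariance]
\label{lem:derivatives}
At every point where $\Sigma\preceq2I$,
\[
\sum_j(\partial_j\Sigma)^2\preceq16\ell I,\qquad
\Big\lVert\sum_j\partial_j^2y\Big\rVert\le4\sqrt{\ell D},\qquad
\Big\lVert\sum_j\partial_j^2\Sigma\Big\rVert_F\le16\ell\sqrt D .
\]
\end{lemma}
\begin{proof}
Let $X$ be a sample from the density at this point, minus its mean.
The cumulant formulas give
\[
\partial_j\Sigma=-\E[X_jXX^\top],\qquad
\sum_j\partial_j^2y=\E[\norm{X}^2X],\qquad
\sum_j\partial_j^2\Sigma=\Cov(\norm{X}^2,XX^\top)-2\Sigma^2 .
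\]
By Fact~\ref{fact:kls}, the Poincar\'e constant of $X$ is at most $\ell$ for large $C_0$.
Hence, for every symmetric $M$,
\begin{equation}
\label{eq:quadratic}
\Var(X^\top MX)\le4\ell\,\E\norm{MX}^2\le8\ell\norm{M}_F^2 .
\end{equation}

Fix a unit vector $v$ and let $M=\E[\ip{v}{X}XX^\top]$.
The third-moment tensor is symmetric, so $\sum_j\norm{(\partial_j\Sigma)v}^2=\norm{M}_F^2$.
Moreover,
\[
\norm{M}_F^2=\Cov(\ip{v}{X},X^\top MX)\le\sqrt2\cdot\sqrt{8\ell}\,\norm{M}_F .
\]
This proves the first bound.
For the second, \eqref{eq:quadratic} gives $\Var\norm{X}^2\le8\ell D$, so $\Cov(\norm{X}^2,\ip{v}{X})\le4\sqrt{\ell D}$.
For the third, \eqref{eq:quadratic} gives $\Cov(\norm{X}^2,X^\top MX)\le8\ell\sqrt D\norm{M}_F$ for every symmetric $M$, and $\norm{2\Sigma^2}_F\le8\sqrt D$.
\end{proof}

\begin{lemma}[Near-linearity under Gaussian noise]
\label{lem:gaussian}
Let $\xi\sim\mathcal N(0,tI)$ with $0<t\sqrt D\le4\ell^{-4}$.
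With probability at least $1-CDe^{-\ell}$, we have $s+\xi\in\inte\calK^*$, $\norm{\xi}\le\sqrt D$, and
\[
\norm{\Sigma(s+\xi)-\Sigma(s)}\le C/\ell,\qquad
\norm{y(s+\xi)-y(s)+\Sigma(s)\xi}\le C\ell^{3/2}\,t\sqrt D .
\]
\end{lemma}
\begin{proof}
Write $\xi=W_t$ for a standard Brownian motion $W$, and put $\Sigma_v=\Sigma(s+W_v)$.
Stop the process when $\norm{\Sigma_v-I}$ first reaches $1/2$.
Until then, Fact~\ref{fact:sc} keeps $s+W_v$ at distance at least $1/\sqrt2$ from the boundary of $\calK^*$, and Lemma~\ref{lem:derivatives} applies.
It\^o's formula gives
\[
\Sigma_v-\Sigma_0=M_v+J_v,\qquad
M_v=\sum_j\int_0^v\partial_j\Sigma\,dW_j,\qquad
\norm{J_v}_F\le8\ell\sqrt D\,v .
\]
Stop the process also when $\norm{M_v}$ first reaches $6\ell\sqrt t$.
By Lemma~\ref{lem:martingale} with $\sigma^2=16\ell$, this happens by time $t$ with probability at most $2De^{-\ell}$.
For $v\le t$ and up to either stop,
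\begin{align*}
\norm{\Sigma_v-\Sigma_0}&\le6\ell\sqrt t+8\ell t\sqrt D\le C/\ell,\\
\norm{\Sigma_v-\Sigma_0}_F&\le6\ell\sqrt{tD}+8\ell t\sqrt D\le C\ell\sqrt{tD}.
\end{align*}
The first line shows that the first stopping rule cannot be triggered before the second.
This proves membership in the cone and the bound on the covariance.

For the mean, $\nabla y=-\Sigma$, so up to the stopping time It\^o's formula gives
\[
y(s+W_v)-y(s)+\Sigma_0W_v
=-\int_0^v(\Sigma_{v'}-\Sigma_0)\,dW_{v'}+\frac12\int_0^v\sum_j\partial_j^2y\,dv' .
\]
The last term has norm at most $2t\sqrt{\ell D}$.
To the stochastic integral we apply the vector form of Lemma~\ref{lem:martingale} with $\sigma=C\ell\sqrt{tD}$.
Its norm is at most $C\ell^{3/2}t\sqrt D$, except with probability $2(D+1)e^{-\ell}$.
Finally, the same lemma with $\sigma^2=D$ gives $\norm{W_t}\le\sqrt{2t\ell D}\le\sqrt D$, with the same failure probability.
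\end{proof}

\begin{lemma}[Prediction error of one message]
\label{lem:prediction}
Suppose that a client with an accurate report receives $Q_m(u)$, where $u\ne0$ and $m\ge1$ are fixed and $cm\le2\rho$.
With probability at least $1-CDe^{-\ell}$, the client does not fail and
\[
\norm{r^+}_{(A^+)^{-1}}\le cm/16 .
\]
\end{lemma}
\begin{proof}
Let $\theta=u/\norm{u}$ and $c'=c\sqrt{\pi/2}$.
Decompose $g_k=\gamma_k\theta+g_k^\perp$ with $g_k^\perp\perp\theta$.
Then $Q_m(u)=\xi+a\theta$, where
\[
\xi=c'\sum_{k=1}^m\big(\gamma_k\theta+\sign(\gamma_k)g_k^\perp\big),\qquad
a=c'\sum_{k=1}^m(|\gamma_k|-\gamma_k).
\]
Given $\gamma_k$, the vector $\sign(\gamma_k)g_k^\perp$ is a standard Gaussian on $\theta^\perp$.
Hence $\xi$ is exactly $\mathcal N(0,tI)$, with
\[
t=\tfrac\pi2c^2m,\qquad t\sqrt D=\tfrac\pi2\rho\,cm\le4\ell^{-4}.
\]
So Lemma~\ref{lem:gaussian} applies.
Since $m\le2\sqrt D$, we also have $\max_k|\gamma_k|\le\sqrt{2\ell}$ except with probability $CDe^{-\ell}$.
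Assume that both events hold. Then $0\le a\le C\sqrt\ell\,cm\le C\ell^{-3/2}$.

By Fact~\ref{fact:sc}, the segment from $s+\xi$ to $s^+=s+\xi+a\theta$ lies in $\inte\calK^*$.
Along it, $\Sigma$ stays within $C(a+1/\ell)\le C/\ell$ of $\Sigma(s)$.
In particular, the client does not fail.
Integrating $\nabla y=-\Sigma$ along the segment and using Lemma~\ref{lem:gaussian},
\[
\norm{y(s^+)-y(s)+\Sigma(s)Q_m(u)}\le C\ell^{3/2}t\sqrt D+Ca/\ell\le C\ell^{-1/2}cm .
\]
In our coordinates, $r^+=\hat y^+-\hat y+Q_m(u)$.
By~\eqref{eq:accurate}, this differs from the vector above by at most $C\zeta+\zeta\norm{Q_m(u)}\le C\zeta\sqrt D=Cc/\ell$.
Since $A^+\succeq I/4$, we obtain $\norm{r^+}_{(A^+)^{-1}}\le C\ell^{-1/2}cm\le cm/16$.
\end{proof}

\subsection{Bounding the server step}

\begin{lemma}[One round from a regular state]
\label{lem:step}
In a regular state, \eqref{eq:newton} has a unique solution, and
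\[
\norm{\Delta}_A\le\rho,\qquad cm_n\le2\rho\ \text{ for all }n,\qquad \sum_nm_n\le\sqrt\nu+1 .
\]
The next state is regular with probability at least $1-C\nu e^{-\ell}$.
\end{lemma}
\begin{proof}
For a flagged client, $q_nr_n$ does not depend on $\Delta$.
For any other client, $\norm{r_n}_{A_n^{-1}}\le c/2$.
The map $\Delta_n\mapsto q_nr_n$ is then $\frac12$-Lipschitz from $\norm{\cdot}_{A_n}$ to $\norm{\cdot}_{A_n^{-1}}$, and it vanishes at zero.
By Lemma~\ref{lem:L}, the right-hand side of~\eqref{eq:newton} is a contraction in $\norm{\cdot}_A$.
It therefore has a unique fixed point.

By Lemma~\ref{lem:cone}(a) and regularity, $\norm{p}_{A^{-1}}\le2\sqrt\nu$ and $\norm{s}_A\le\frac32\sqrt\nu$.
Using (R2) for the flagged clients,
\[
\norm{\Delta}_A\le\norm{qr}_{A^{-1}}+\lambda\big(\norm{p}_{A^{-1}}+2\norm{s}_A\big)
\le\frac\rho8+\frac12\norm{\Delta}_A+5\lambda\sqrt\nu .
\]
Since $5\lambda\sqrt\nu=\rho/4$, we get $\norm{\Delta}_A\le\rho$.
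It follows that $cm_n\le\rho+c\le2\rho$.
The sum of the $m_n$ telescopes, so
\[
\sum_nm_n\le S_N+1\le\sqrt N\norm{\Delta}_A/c+1\le\sqrt\nu+1 .
\]

Now condition on $\omega$ and apply Lemma~\ref{lem:prediction} to every contacted client.
All of its conclusions hold except with probability $C\nu e^{-\ell}$, and they imply (R1).
We verify (R2) by asking which clients can be flagged in the new state.
\begin{itemize}[topsep=2pt,noitemsep]
\item A client that was flagged and is not contacted has $r_n^+=0$.
\item A client that was not flagged and is not contacted keeps its $r_n$ and $A_n$, so it stays unflagged.
\item A contacted client has error at most $cm_n/16$, so it can be flagged only if $m_n>8$. In that case $cm_n\le2\norm{\Delta_n}_{A_n}$, and its error is at most $\norm{\Delta_n}_{A_n}/8$.
\end{itemize}
The squared errors of the flagged clients therefore sum to at most $\norm{\Delta}_A^2/64\le(\rho/8)^2$.
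\end{proof}

\section{Proof of the lower bound}
\label{app:lower}

We prove Theorem~\ref{thm:lower}.

\paragraph{The instances.}
Let $\theta=5N\eps\le1/8$.
Let $\mathcal V$ be a maximal set of unit vectors whose pairwise inner products are at most $1-\theta$.
By maximality, the balls of radius $\sqrt{2\theta}$ centered at these vectors cover the unit sphere.
Surface area is monotone under inclusion of convex bodies, so each ball contains at most a fraction $(2\theta)^{(d-1)/2}$ of the sphere.
Hence
\begin{equation}
\label{eq:packing}
|\mathcal V|\ge(10N\eps)^{-(d-1)/2}.
\end{equation}
Client $1$ holds a vector $v\in\mathcal V$, and each client $n\ge2$ holds a set $\mathcal S_n\subseteq\mathcal V$.
Their losses are
\[
F_1(x)=-\tfrac12\ip{v}{x},\qquad
F_n(x)=\max\Big(\{0\}\cup\{\ip{w}{x}-(1-\theta):w\in\mathcal S_n\}\Big).
\]
These losses satisfy Assumption~\ref{ass:convex}.
Let $x$ be an $\eps$-solution and put $z=\ip{v}{x}$.
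\begin{itemize}[topsep=2pt,noitemsep]
\item If $v$ lies in none of the sets, then $Nf(v)=-1/2$ and $Nf(x)\ge-z/2$. Hence $z\ge1-2N\eps>1-\theta/2$.
\item If $v$ lies in one of the sets, then $Nf((1-\theta)v)=-(1-\theta)/2$ and $Nf(x)\ge z/2-(1-\theta)$. Hence $z\le1-\theta+2N\eps<1-\theta/2$.
\end{itemize}
So, given $v$, an $\eps$-solution reveals whether some set contains $v$.

\paragraph{Reduction to a single message.}
Draw $v$ uniformly from $\mathcal V$, and draw the $\mathcal S_n$ independently and uniformly among the subsets of $\mathcal V\setminus\{v\}$.
Under this distribution, some client $j\ge2$ receives at most $B/(N-1)$ bits in expectation.
Let $k=\lfloor10B/(N-1)\rfloor$.
By Markov's inequality, client $j$ receives more than $k$ bits with probability at most $0.1$.

Now give Bob a uniformly random subset $\mathcal S\subseteq\mathcal V$, and give Alice an independent uniform $v\in\mathcal V$.
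Bob plays client $j$ with $\mathcal S_j=\mathcal S$.
There are at most $4^k$ sequences of nonempty messages with total length at most $k$, counting the empty sequence.
For each of them, Bob writes down what client $j$ would send next, truncated to $U$ bits.
Each entry can be encoded in $U+1$ bits, and Bob sends the whole table to Alice.

Alice draws the other sets as above and simulates the protocol, using the table for client $j$.
She answers ``$v\in\mathcal S$'' if more than $k$ bits are sent to client $j$, or if the output has $z<1-\theta/2$.
She errs with probability at most $0.1$ given $v\in\mathcal S$, and at most $0.2$ given $v\notin\mathcal S$.

\paragraph{Counting bits.}
The set $\mathcal S$ consists of $|\mathcal V|$ independent uniform bits, and Alice recovers a random one with error probability at most $0.2$.
By Fano's inequality and subadditivity of entropy, Bob's message has at least $(1-h_2(0.2))|\mathcal V|\ge|\mathcal V|/4$ bits, where $h_2$ is the binary entropy.
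Therefore $4^k(U+1)\ge|\mathcal V|/4$, and so
\[
\frac{20B}{N-1}\ge2k\ge\log_2|\mathcal V|-\log_2(U+1)-2 .
\]
Combining this with~\eqref{eq:packing} proves the theorem. \qed

\end{document}
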